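# Factor Strength Estimation When Weak Factors Are Many

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factor strengths can be estimated when the factors are few and each produces a large sample eigenvalue. Weak factors such as sector factors tend to be numerous, however, and may outnumber the observations. We let the number of factors of each strength grow as a power of the dimension $d$, assume no sparsity, leave the noise covariance unknown, and determine what $T\asymp d^\tau$ observations reveal about the strengths. There is a critical strength, above which every factor's strength can be estimated. Below it, the data determine the growth rates of finitely many power sums of eigenvalues, and nothing else. We estimate these quantities from a dependent, non-Gaussian time series without estimating any loading. Outside a countable set of $\tau$, two configurations of strengths can be told apart if and only if these quantities differ. This yields sharp bounds for the strengths, and exact thresholds for detecting and for estimating a group of weak factors. Both thresholds jump along infinitely many lines. For $r$ sector-type factors, the estimation threshold is $T=r^{1/3}$, whereas their eigenvalues emerge only at $T=r$.

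## 1 Introduction

In the factor model
$$x_t=Af_t+\epsilon_t,\qquad t=1,\dots,T,\tag{1}$$
with $x_t\in\mathbb R^d$ and $A\in\mathbb R^{d\times r}$, the $j$-th factor has strength $\alpha$ if $\lambda_j(A^\top A)\asymp d^\alpha$. The classical theory takes $\alpha=1$ (Bai and Ng, 2002). Principal components with weaker factors are studied by Onatski (2012), Bai and Ng (2023) and Fan et al. (2024).

Strengths have been estimated by counting nonzero loadings (Bailey et al., 2021; Uematsu and Yamagata, 2023). Chen and Lam (2024) removed the sparsity assumption by projecting the sample covariance matrix on estimated loadings. They attain the rate $1/\log d$ when $r$ is fixed and the weakest strength is at least half the strongest. Bykhovskaya et al. (2025) give confidence intervals for the size of a spike that remain valid near the spectral threshold of Baik et al. (2005). A slowly growing $r$ is allowed by Li et al. (2017) and Cai et al. (2020), with factors that separate from the noise.

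The motivating example of Chen and Lam (2024), a sector factor in a large portfolio, suggests a different regime. If every stock belongs to a sector of size $d^\alpha$, there are $d^{1-\alpha}$ factors of strength $\alpha$. Their number can exceed $T$, and then their loading space cannot in general be estimated. It is not clear that their strength can be learned at all.

Related work on covariance spectra does not settle this. A bounded number of spikes below the spectral threshold cannot be detected consistently (Onatski et al., 2013). Kong and Valiant (2017), building on Li et al. (2014), estimate power sums of eigenvalues with $T\ll d$, and so recover the spectrum with $\ell_1$ error $o(d\lambda_1)$. That accuracy does not resolve $o(d)$ factors, and a single pervasive factor dominates the higher power sums. Total variation thresholds are known for Wishart matrices against Gaussian and higher-order approximations (Jiang and Li, 2015; Bubeck et al., 2016; Chételat and Wells, 2019; Brennan et al., 2022).

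In this paper we characterize what can be learned about the strengths of polynomially many factors. We define a finite list of exponents, the *signature*, and prove that it can be estimated (Theorem 1) and that nothing more can (Theorem 2). A group of factors below the critical strength is identified exactly when it dominates three consecutive estimable power sums. In general the strengths lie between explicit sharp bounds (Theorem 3). For a single group, the number of factors and their strength can be estimated from polynomially fewer observations than principal components require (Corollary 1).

Section 2 presents the estimator and its guarantee. Section 3 gives the converse, and Section 4 treats a single group of weak factors. The proofs are collected in Section 5.

## 2 Estimation Method in Vector Factor Models

We consider (1) with $\epsilon_t=Be_t$, and write $[m]=\{1,\dots,m\}$. A *configuration* is a finite set $\mathcal C=\{(\alpha_l,\rho_l):l\in[m]\}$ with distinct $\alpha_l>0$ and $0\le\rho_l<1$. The noise is counted as a further group $(\alpha_0,\rho_0)=(0,1)$. Limits are taken as $d\to\infty$, and $c,C$ denote positive constants that may change from line to line.

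- **(V1)** (Factor strengths) *The eigenvalues of $A^\top A$ form $m$ groups. Group $l$ has $r_l\asymp d^{\rho_l}$ members, each of order $d^{\alpha_l}$.*
- **(V2)** (Dynamics) *The coordinates of $(f_t^\top,e_t^\top)^\top$ are $\sum_{s\ge0}\psi_{i,s}\xi_{t-s,i}$. The $\xi_{t,i}$ are independent and uniformly sub-Gaussian, with mean 0 and variance 1. Also $\sum_s\psi_{i,s}^2=1$ and $|\psi_{i,s}|\le Ce^{-cs}$.*
- **(V3)** (Noise) *The eigenvalues of $\Sigma_\epsilon=BB^\top$ are bounded away from 0 and $\infty$.*

Assumption (V1) reduces to the usual one when all $\rho_l=0$. The loadings may be local or diffuse, and $\Sigma_\epsilon$ is otherwise arbitrary. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma=AA^\top+\Sigma_\epsilon$. By Weyl's inequality, they form groups with the orders and sizes given by $(\alpha_l,\rho_l)$, $0\le l\le m$.

Let $T\asymp d^\tau$ with $0<\tau<1$. Define the *critical strength*
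$$\beta=\max\{\alpha_l+(\rho_l-\tau)/2:\ 0\le l\le m,\ \rho_l\ge\tau\}.\tag{2}$$
Call a group *visible* if $\alpha_l>\beta$ and *hidden* if $\alpha_l<\beta$. The noise is always hidden. For integers $k\ge0$ put
$$\phi(k)=\max\{\rho_l+k\alpha_l:\ l\text{ hidden}\}.$$

- **(V4)** (Regularity) *No $\alpha_l$ equals $\beta$, and $\phi(k)\ne k\beta$ for every $k$.*

As $\beta$ is strictly decreasing in $\tau$, (V4) excludes only countably many $\tau$ for a given configuration. The case $T\gtrsim d$ needs no separate theory, since every factor group is visible once $\tau$ is close to 1.

By (2), visible groups have $\rho_l<\tau$. The group attaining (2) is hidden, and so
$$\phi(2)=2\beta+\tau.\tag{3}$$
The sequence $\phi(k)-k\beta$ decreases strictly to $-\infty$. Let $k_0\ge2$ be the last index at which it is positive. The **signature** of $\mathcal C$ consists of its visible groups and the list $(\phi(1),\dots,\phi(k_0))$. By (3), it determines $\beta$. If $q$ is the number of visible factors, then
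$$p_k:=\sum_{j>q}\lambda_j^k\asymp d^{\phi(k)}.$$

To estimate the signature, set $h=\lceil\log^2d\rceil$ and $n=\lfloor T/h\rfloor$. Let $\ell_1\ge\dots\ge\ell_n$ be the eigenvalues of $G=(x_{sh}^\top x_{th})_{s,t\in[n]}$, and put
$$\hat\lambda_j=(\ell_j-\ell_n)/n.$$
Subtracting a noise level in this way is in the spirit of Yata and Aoshima (2012). Let $\hat\theta$ be the smallest of $1,2,4,\dots$ that is at least $\hat\lambda_{\lceil n/\log d\rceil}\log d$. The number of visible factors is estimated by $\hat q=\#\{j:\hat\lambda_j>\hat\theta\}$.

For the hidden factors we use $N(y)=\sum_j\lambda_j/(\lambda_j+y)$. For $y>0$, let $\hat\zeta(y)$ be the unique root below $\ell_n$ of $\sum_t(\ell_t-\zeta)^{-1}=1/y$, and set
$$\hat N(y)=n+\hat\zeta(y)/y.$$
This inverts the Marchenko–Pastur equation, as in El Karoui (2008), Mestre (2008) and Deitmar (2025). The root is also the lower barrier of Batson et al. (2012). Here the inversion must be accurate to $O(1)$, although $N(y)$ can far exceed $n$ and $\Sigma$ is unbounded.

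With $J=\lceil\log\log d\rceil$ and $k\le J$, partial fractions give
$$F_k(x):=\frac{x^k}{\prod_{j=1}^J(1+x/j)}=\sum_{j=1}^J(-1)^{k+j}\binom Jj j^k\frac{x}{x+j}.\tag{4}$$
The function $F_k$ is close to $x^k$ for small $x$ and negligible for large $x$. It therefore keeps the hidden eigenvalues and removes the visible ones. This suggests
$$\hat p_k=\hat\theta^k\sum_{j=1}^J(-1)^{k+j}\binom Jj j^k\,\hat N(j\hat\theta).$$
Let $\hat k_0$ be the largest $k\le J$ such that $\hat p_i>\hat\theta^i\log d$ for all $i\le k$.

**Theorem 1.** *Under (V1)–(V4), there is $c>0$ such that, with probability tending to one, $\hat q=q$, $\hat k_0=k_0$, and*
$$\max_{j\le q}|\hat\lambda_j/\lambda_j-1|\le d^{-c},\qquad\max_{k\le k_0}|\hat p_k/p_k-1|\le d^{-c}.$$
*In particular, $\log_d\hat\lambda_j$ and $\log_d\hat p_k$ estimate the visible strengths and $\phi(k)$ at the rate $1/\log d$.*

The procedure uses no knowledge of $r$, $\mathcal C$ or $\Sigma_\epsilon$. No relation between the strongest and weakest factors is needed. In return, (V2) is stronger than the moment and dependence conditions of Chen and Lam (2024).

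## 3 Limits of Factor Strength Estimation

Two configurations are *distinguishable* if some sequence of tests has error probability tending to zero along every sequence of models that satisfies (V1)–(V3) with either configuration.

**Theorem 2.** *Let $\mathcal C$ and $\mathcal C'$ satisfy (V4). They are distinguishable if and only if their signatures differ.*

*If the signatures agree, then for every $\delta>0$ and every sequence of tests there are models with configurations $\mathcal C$ and $\mathcal C'$ under which the two error probabilities sum to at least $1-o(1)$. These models have i.i.d. Gaussian observations and $I\preceq\Sigma_\epsilon\preceq(1+\delta)I$.*

The estimator of Section 2 thus extracts all the available information about the exponents. It would not help to know that the data are independent and Gaussian, or to know the noise covariance to a fixed tolerance.

A hidden group of bounded size never affects the signature, so a single factor can be detected exactly when its strength exceeds $\beta$. With boundedly many factors, $\beta=(1-\tau)/2$ is the usual spectral threshold. A large group of weak factors can raise $\beta$, and so mask factors stronger than any of its members.

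To translate the signature into strengths, put
$$\bar\phi(k)=\max\{\phi(k),k\beta\},\qquad s_k=\bar\phi(k)-\bar\phi(k-1),\qquad u_k=\bar\phi(k)-ks_k.$$
For $k\le k_0+1$ these are functions of the signature, with $\bar\phi(0)=1$. Also let
$$a(u)=\max\{\alpha_l:\ 0\le l\le m,\ \rho_l>u\},\qquad0<u<1.$$
Apart from finitely many $u$, this is the strength of the $\lceil d^u\rceil$-th factor, taken as zero if there is none. Let $[\mathcal C]$ be the set of configurations satisfying (V4) that are not distinguishable from $\mathcal C$.

**Theorem 3.** *Let $\mathcal C$ satisfy (V4).*

*(i) A hidden factor group $(\alpha,\rho)$ of $\mathcal C$ belongs to every member of $[\mathcal C]$ if and only if $\rho+k\alpha=\phi(k)$ for three consecutive integers $k\le k_0$.*

*(ii) Let $u\in(0,1)$ exceed $\rho_l$ for every visible group, and differ from $u_1,\dots,u_{k_0+1}$. Then*
$$\inf_{[\mathcal C]}a(u)=\max\big(\{0\}\cup\{s_k:k\in[k_0],\ u_{k+1}>u\}\big),\qquad\sup_{[\mathcal C]}a(u)=\min_{k\in[k_0+1]}\frac{\bar\phi(k)-u}{k}.$$

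If some visible group has $\rho_l>u$, then $a(u)$ is determined by the signature. Otherwise, Theorem 1 estimates both bounds in (ii) at the rate $1/\log d$, and Theorem 3 shows that no method can narrow them.

## 4 A Single Group of Weak Factors

Let $\mathcal C$ contain one group $(\alpha,\rho)$ with $\alpha,\rho>0$ and $\alpha+\rho\le1$, so that the average variance of the series is bounded. It may also contain a bounded number of pervasive factors, that is, the group $(1,0)$. Define
$$\kappa=\Big\lfloor\frac{1-\rho}{\alpha}\Big\rfloor+1,\qquad\tau_\infty=\max\{\rho,1-2\alpha\},\qquad\tau_k=\tau_\infty-\frac{2\rho}{k}.$$
Here $\kappa$ is the order of the first power sum in which the group outweighs the noise. Let
$$\hat\lambda=\hat p_{\hat k_0}/\hat p_{\hat k_0-1},\qquad\hat r=\hat p_{\hat k_0}/\hat\lambda^{\hat k_0}.$$

**Corollary 1.** *Assume (V1)–(V3), and that (V4) holds both with and without the group $(\alpha,\rho)$.*

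*(i) If $\tau<\tau_\kappa$, the group cannot be distinguished from its absence.*

*(ii) If $\tau_\kappa<\tau<\tau_{\kappa+1}$, it can be distinguished from its absence. It cannot be distinguished from $(\alpha+\varepsilon,\rho-\kappa\varepsilon)$ for any sufficiently small $\varepsilon>0$.*

*(iii) If $\tau_{\kappa+1}<\tau<\tau_\infty$, the group is hidden, yet*
$$|\log_d\hat\lambda-\alpha|+|\log_d\hat r-\rho|=O_{\mathbb P}(1/\log d).$$
*If the group has $r_1$ members with a common eigenvalue $\lambda$, then $\hat\lambda/\lambda$ and $\hat r/r_1$ equal $1+O_{\mathbb P}(d^{-c})$.*

*(iv) If $\tau>\tau_\infty$, the group is visible.*

Both $\tau_\kappa$ and $\tau_{\kappa+1}$ are strictly below $\tau_\infty$, and both jump across every line $\rho+k\alpha=1$, $k\ge2$. Table 1 gives examples, with a jump between the second and third rows.

| $(\alpha,\rho)$ | $\kappa$ | Detection $\tau_\kappa$ | Estimation $\tau_{\kappa+1}$ | Visibility $\tau_\infty$ |
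|---|---|---|---|---|
| $(0.25,\,0.75)$ | 2 | 0 | 0.25 | 0.75 |
| $(0.26,\,0.5)$ | 2 | 0 | 1/6 | 0.5 |
| $(0.25,\,0.5)$ | 3 | 1/6 | 0.25 | 0.5 |
| $(0.05,\,0.9)$ | 3 | 0.3 | 0.45 | 0.9 |

*Table 1: Thresholds for $\tau$, from Corollary 1.*

Sector-type factors have $\alpha+\rho=1$, a relation that is not assumed known. They can be detected for every $\tau>0$, and their strength and number can be estimated once $\tau>\rho/3$. By Theorem 3(i), applied with $k=1,2,3$, they are then identified among all configurations.

For $\tau<\rho$, their loading space cannot be estimated without further structure. To see this, take an i.i.d. Gaussian model with uniformly random eigenvectors, and let $P$ be the projector on that space. The posterior mean of $P$ commutes with every rotation fixing the observations. On the orthogonal complement of their span it is therefore a multiple of the identity, at most $r_1/(d-T)$. Hence every data-based projector $\hat P$ of rank $r_1$ has
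$$\mathbb E\operatorname{tr}(\hat PP)/r_1\le T/r_1+r_1/(d-T)\to0.$$
So strengths can be estimable where estimating the loadings first is impossible.

Our lower bounds use diffuse loadings, and do not limit methods that assume sparsity. We do not treat the boundary cases excluded by (V4), or the corresponding limits for matrix factor models. The results are asymptotic, and the estimator has not been tuned or simulated in finite samples.

## 5 Appendix

Call a random vector or matrix *standard* if its entries are independent and uniformly sub-Gaussian, with mean 0 and variance 1. For a standard vector $z$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
$$\mathbb P\{|z^\top Mz-\operatorname{tr}M|>C(\sqrt v\,\|M\|_F+v\|M\|)\}\le2e^{-v}.$$
Also $\operatorname{Var}(z^\top Mz)\le C\|M\|_F^2$ and $\mathbb E\|Mz\|^4\le C\|M\|_F^4$.

Let $Z$ be standard with $n$ columns, let $M$ be symmetric, and let $U$ have $j$ orthonormal columns, with $j+v\le n$. Applying the inequality on a $1/4$-net of the unit sphere gives
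$$\|Z^\top MZ-\operatorname{tr}(M)I\|\le C(\sqrt n\|M\|_F+n\|M\|),\tag{5}$$
$$\|n^{-1}U^\top ZZ^\top U-I\|\le C\sqrt{(j+v)/n},\tag{6}$$
with probabilities at least $1-2e^{-n}$ and $1-2e^{-v}$ respectively.

The first lemma uses the leave-one-out and fluctuation averaging arguments of random matrix theory (Erdős et al., 2013). Related dimension-free bounds, for nonnegative ridge parameters, are given by Cheng and Montanari (2022).

**Lemma 1.** *Let $G=Z^\top HZ$, where $Z$ is standard with $n$ columns and $H\succeq0$. Put $N(y)=\operatorname{tr}H(H+y)^{-1}$ and $V=1+\operatorname{tr}H^2(H+y)^{-2}$. There are $c,C$, depending only on the sub-Gaussian bound, such that if $V\le cn$ and $0<\varepsilon\le1$, then*
$$\mathbb P\{|\hat N(y)-N(y)|>\varepsilon\}\le C\varepsilon^{-1}\sqrt{V/n}.$$

*Proof of Lemma 1.* By scaling, take $y=1$. Write $S=H(I+H)^{-1}$, $N=\operatorname{tr}S$ and $\zeta_0=N-n$. For $\mathcal I\subset[n]$ with $|\mathcal I|\le2$, let $Z_{\mathcal I}$ be $Z$ without the columns in $\mathcal I$, and put
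$$R_{\mathcal I}=(Z_{\mathcal I}^\top HZ_{\mathcal I}-\zeta_0)^{-1},\qquad K_{\mathcal I}=H-HZ_{\mathcal I}R_{\mathcal I}Z_{\mathcal I}^\top H.$$

*Step 1: preliminary bounds.* Let $\mathcal E_{\mathcal I}$ be the event that $Z_{\mathcal I}^\top HZ_{\mathcal I}-\zeta_0\succeq(n/2)I$ and $\|K_{\mathcal I}\|_F\le C\sqrt V$. We show that it has probability at least $1-Ce^{-cn}$.

In an eigenbasis, write $H=H_1\oplus H_2$, where $H_1$ contains the $q_1$ eigenvalues above a small constant $\eta\le1$. Let $Z_1,Z_2$ be the corresponding blocks of $Z_{\mathcal I}$ in that basis. Then
$$q_1\le4V/\eta^2,\qquad\|H_2\|_F^2\le4V,\qquad|\operatorname{tr}H_2-N|\le q_1+4V.$$
Choose $\eta$, and then $c$, small. By (5) and (6), both $W=Z_2^\top H_2Z_2-\zeta_0$ and $Z_1Z_1^\top$ have spectrum in $[n/2,2n]$, with the stated probability. By (5) and the Hanson–Wright inequality, we may also assume $\|H_2Z_2\|^2\le Cn$ and $\|H_2Z_2\|_F^2\le CnV$.

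Now $R_{\mathcal I}^{-1}=W+Z_1^\top H_1Z_1\succeq(n/2)I$. By the Woodbury formula, the blocks of $K_{\mathcal I}$ are
$$K^{11}=(H_1^{-1}+Z_1W^{-1}Z_1^\top)^{-1},\quad K^{12}=-K^{11}Z_1W^{-1}Z_2^\top H_2,\quad K^{22}=H_2-H_2Z_2R_{\mathcal I}Z_2^\top H_2.$$
Since $\|K^{11}\|\le4$, each has Frobenius norm at most $C\sqrt V$. Hence $\mathcal E=\bigcap\mathcal E_{\mathcal I}$ satisfies $\mathbb P(\mathcal E^c)\le Cn^{-2}$.

*Step 2: an identity.* Work on $\mathcal E$. Write $R=R_\emptyset$, $K=K_\emptyset$ and $K_t=K_{\{t\}}$, and let $z_t$ be the $t$-th column of $Z$. Let $g_t\in(0,2/n]$ be the $t$-th diagonal entry of $R$, and let $g=\sum_tg_t$. Block inversion gives
$$g_t^{-1}=z_t^\top K_tz_t-\zeta_0,\qquad K=K_t-g_tK_tz_tz_t^\top K_t,\qquad H-K=\sum_tg_tK_tz_tz_t^\top H.\tag{7}$$
Put $\Delta=\operatorname{tr}(K-S)$ and $w_t(M)=z_t^\top MK_tz_t-\operatorname{tr}(MK)$.

The first identity in (7) reads $g_t^{-1}=n+\Delta+w_t(I)$. Multiplying by $g_t$ and summing gives
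$$n(1-g)=g\Delta+\sum_tg_tw_t(I).$$
Multiplying the third identity on the right by $(I+H)^{-1}=I-S$ and taking traces gives
$$\Delta=(1-g)\operatorname{tr}(SK)-\sum_tg_tw_t(S).$$
Therefore
$$(1-g)\{n-g\operatorname{tr}(SK)\}=\sum_tg_tw_t(I)-g\sum_tg_tw_t(S).\tag{8}$$
Here $g\le2$ and $|\operatorname{tr}(SK)|\le CV\le n/4$.

*Step 3: averaging.* Fix $M\in\{I,S\}$. Let $\tilde K_{\mathcal I}$ equal $K_{\mathcal I}$ on $\mathcal E_{\mathcal I}$ and zero otherwise. Put $Q_t=z_t^\top M\tilde K_tz_t-\operatorname{tr}(M\tilde K_t)$, so that $\mathbb EQ_t^2\le CV$. By (7), on $\mathcal E$,
$$|w_t(M)-Q_t|\le(2/n)\|\tilde K_tz_t\|^2,$$
and the right side has $L^2$ norm at most $CV/n$.

For $s\ne t$, define $Q_t^s$ like $Q_t$, with $\tilde K_{\{s,t\}}$ in place of $\tilde K_t$. It does not involve $z_s$, whereas $Q_s$ and $Q_s^t$ have mean zero over $z_s$. Using this and the symmetric statement,
$$\mathbb EQ_sQ_t=\mathbb E(Q_t-Q_t^s)(Q_s-Q_s^t).$$
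The second identity in (7), applied to $Z_{\{t\}}$, gives
$$\mathbb E(Q_t-Q_t^s)^2\le C\,\mathbb E\|\tilde K_t-\tilde K_{\{s,t\}}\|_F^2\le C(V/n)^2+CV\,\mathbb P(\mathcal E^c)\le C(V/n)^2.$$
Thus $\mathbb E(\sum_tQ_t)^2\le CnV$. It follows that
$$\mathbb E[w_t(M)^21_{\mathcal E}]\le CV,\qquad\mathbb E\Big[\Big|\sum_tw_t(M)\Big|1_{\mathcal E}\Big]\le C\sqrt{nV}.$$
Since $g_t-g_1=g_tg_1\{w_1(I)-w_t(I)\}$, we obtain $\mathbb E[|\sum_tg_tw_t(M)|1_{\mathcal E}]\le C\sqrt{V/n}$. By (8),
$$\mathbb E[n|1-g|1_{\mathcal E}]\le C\sqrt{V/n}.$$

Finally, the function $\zeta\mapsto1/\operatorname{tr}(G-\zeta)^{-1}$ has derivative at most $-1/n$ below $\ell_n$, by the Cauchy–Schwarz inequality. It equals $1/g$ at $\zeta_0$ and 1 at $\hat\zeta$. Hence $|\hat N-N|=|\hat\zeta-\zeta_0|\le n|1/g-1|$, which is at most $\varepsilon$ when $n|1-g|\le\varepsilon/2$. Markov's inequality completes the proof. $\square$

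*Proof of Theorem 1.* By (V1) and (V4), there is $\eta>0$ with
$$q\le Cd^{\tau-\eta},\qquad\lambda_{q+1}\le Cd^{\beta-\eta},\qquad\lambda_q\ge cd^{\beta+\eta}\ \text{ if }q\ge1.$$
Put $\theta=\sqrt{p_2/n}$. By (3), $\theta\asymp d^\beta\log d$. The bounds below hold with probability tending to one.

*Step 1: reduction to independent observations.* Truncate the moving averages in (V2) to lags below $h$, and rescale them to unit variance. Their values at times $h,2h,\dots,nh$ form a standard matrix $Z$. The matrix $H=(A,B)^\top(A,B)$ has the same nonzero eigenvalues as $\Sigma$, and
$$\mathbb E\|G-Z^\top HZ\|\le Cn\operatorname{tr}(\Sigma)e^{-ch}\to0.$$
Each $\ell_j$ and each $\hat\zeta(y)$ is monotone in $G$, and increases by $v$ when $vI$ is added. Each therefore changes by at most $\|G-Z^\top HZ\|=o_{\mathbb P}(1)$. This affects none of the bounds below, so we take $G=Z^\top HZ$.

*Step 2: the visible factors.* Let $H_1$ be the part of $H$ with the $q$ largest eigenvalues, let $H_2=H-H_1$, and write $G_i=Z^\top H_iZ$. By (5), $\|G_2-p_1I\|\le Cn\theta$. By (6), the nonzero eigenvalues of $G_1$ are $n\lambda_j\{1+O(d^{-c})\}$, uniformly in $j\le q$. Weyl's inequality gives
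$$\hat\lambda_j=\lambda_j\{1+O(d^{-c})\}+O(\theta)\quad(j\le q),\qquad\hat\lambda_j\le C\theta\quad(j>q).\tag{9}$$

Let $Y=(G_2-p_1I)/(n\theta)$. Then $\|Y\|\le C$ and $\mathbb E(\operatorname{tr}Y)^2\le C$. For $s\ne t$, the variables $(z_s^\top H_2z_t)^2/p_2$ have mean 1 and bounded variance, and those with disjoint indices are independent. Chebyshev's inequality gives $\operatorname{tr}Y^2\ge n/2$. The positive and negative parts of $Y$ therefore both have trace at least $cn$. So at least $cn$ eigenvalues of $Y$ exceed $c$, and at least $cn$ are negative.

As $G_1\succeq0$ has rank at most $q=o(n/\log d)$, interlacing gives $\ell_{\lceil n/\log d\rceil}\ge p_1+cn\theta$ and $\ell_n\le p_1$. Together with (9), this shows $\hat\theta\asymp\theta\log d$. The claims on $\hat q$ and $\hat\lambda_j$ follow.

*Step 3: the power sums.* The value $\hat\theta$ lies in a deterministic set of $O(1)$ powers of two, all of order $\theta\log d$. If $y$ is $j$ times one of these, with $j\le J$, then
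$$V\le1+q+p_2/y^2\le Cn/\log^2d.$$
By Lemma 1 and a union bound, $|\hat N(j\hat\theta)-N(j\hat\theta)|\le1$ for all $j\le J$, outside an event of probability $O(J/\log d)$. For fixed $k$, (4) then gives
$$\Big|\hat p_k/\hat\theta^k-\sum_iF_k(\lambda_i/\hat\theta)\Big|\le2^JJ^k=o(\log d).$$
Since $F_k(x)\le J!\,x^{k-J}$, the visible eigenvalues contribute at most $d\,J!\,d^{-\eta(J-k)/2}\to0$ to the sum. Since $F_k(x)=x^k\{1+O(Jx)\}$ for $Jx\le1$, the others contribute $\hat\theta^{-k}p_k\{1+O(d^{-\eta/2})\}$.

Now $p_k/\hat\theta^k\ge d^c$ for $k\le k_0$, whereas $p_k/\hat\theta^k\to0$ for $k=k_0+1$. This proves the claims on $\hat p_k$ and $\hat k_0$. $\square$

For the converse we match moments, as in Lepski et al. (1999). We also use one part of the spectrum to smooth the remainder, as in Brennan et al. (2022). For a finite list $\sigma$, let $\mathcal W(\sigma)$ be the law of $\sum_i\sigma_ig_ig_i^\top$, where the $g_i$ are i.i.d. $N(0,I_T)$. Write $b^{(\nu)}$ for $\nu$ copies of $b$.

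**Lemma 2.** *Fix $L\ge1$. Let $\sigma,\sigma'\in[1,\Lambda]^D$, $b\in[1,\Lambda]$ and $\vartheta=b\sqrt{\nu/T}$. Then*
$$d_{\rm TV}\big(\mathcal W(b^{(\nu)},\sigma),\mathcal W(b^{(\nu)},\sigma')\big)\le C_L\Big\{\frac\Lambda\vartheta+\sum_{k=1}^L\frac{|\sum_i(\sigma_i^k-\sigma_i'^k)|}{\vartheta^k}+D\Lambda\sqrt T\Big(\frac\Lambda\vartheta\Big)^L\Big\}.$$

*Proof of Lemma 2.* We may assume that $\Lambda/\vartheta$ is below a small constant depending on $L$. Then $b\le\vartheta$, and $\nu$ is as large as needed below.

*Step 1: a bound along paths.* Set aside $L$ disjoint blocks, each of $\nu_0=\lfloor\nu/(2L)\rfloor$ copies of $b$, and hold them fixed. Let all other entries follow a continuous, piecewise smooth path $\sigma_i(u)\in[1,(L+2)\Lambda]$. Put $P_k(u)=\sum_i\sigma_i(u)^k$. We claim that the distance between the laws at the two ends is at most
$$C_L\int\Big\{\sum_{k=1}^L\frac{|\dot P_k|}{\vartheta^k}+\sqrt T\Big(\frac\Lambda\vartheta\Big)^L\sum_i|\dot\sigma_i|\Big\}du.\tag{10}$$

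Let $G_u$ be the random matrix at time $u$. For real symmetric $\Theta$, put
$$\chi_u=\mathbb Ee^{\mathrm i\operatorname{tr}\Theta G_u},\qquad X=2\mathrm i\Theta,\qquad M_s=X(I-sX)^{-1}.$$
Diagonalizing $\Theta$ shows that, for $g\sim N(0,I_T)$,
$$\mathbb Ee^{\mathrm isg^\top\Theta g}=\det(I-sX)^{-1/2},\qquad\mathbb E[(gg^\top-I)e^{\mathrm isg^\top\Theta g}]=sM_s\det(I-sX)^{-1/2}.\tag{11}$$
Hence $\dot\chi_u=\frac12\chi_u\sum_i\dot\sigma_i\operatorname{tr}M_{\sigma_i}$. Iterating the identity $M_s=M_b+(s-b)M_bM_s$ gives
$$M_s=\sum_{k=1}^L(s-b)^{k-1}M_b^k+(s-b)^LM_b^LM_s.$$

Let $Y_l$ be the average of $(gg^\top-I)/b$ over block $l$, and let $Y_i'=(g_ig_i^\top-I)/\sigma_i$. By (11) and independence,
$$\mathbb E[Y_1\cdots Y_ke^{\mathrm i\operatorname{tr}\Theta G_u}]=M_b^k\chi_u,\qquad\mathbb E[Y_1\cdots Y_LY_i'e^{\mathrm i\operatorname{tr}\Theta G_u}]=M_b^LM_{\sigma_i}\chi_u.$$
So $\dot\chi_u=\mathbb E[\Psi_ue^{\mathrm i\operatorname{tr}\Theta G_u}]$, where
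$$2\Psi_u=\sum_{k=1}^L\sum_i\dot\sigma_i(\sigma_i-b)^{k-1}\operatorname{tr}(Y_1\cdots Y_k)+\sum_i\dot\sigma_i(\sigma_i-b)^L\operatorname{tr}(Y_1\cdots Y_LY_i').$$
This variable does not depend on $\Theta$. By uniqueness of Fourier transforms, the difference of the two laws is the signed measure $\int\mathbb E[\Psi_u1\{G_u\in\cdot\}]du$. The distance is thus at most $\int\mathbb E|\Psi_u|du$.

We have $\mathbb EY_l^2=(T+1)I/(b^2\nu_0)$, and $\mathbb E[\operatorname{tr}M(gg^\top-I)]^2\le2\|M\|_F^2$ for fixed $M$. Conditioning successively, and using $\sigma_i\ge1$, gives
$$\mathbb E|\operatorname{tr}(Y_1\cdots Y_k)|\le C_L\vartheta^{-k},\qquad\mathbb E|\operatorname{tr}(Y_1\cdots Y_LY_i')|\le C_L\sqrt T\vartheta^{-L}.$$
Also $|\sum_i\dot\sigma_i(\sigma_i-b)^{k-1}|\le C_L\sum_{j\le k}b^{k-j}|\dot P_j|$. As $b\le\vartheta$, this proves (10).

*Step 2: a path with linear power sums.* Let $v(x)=((x/\Lambda)^k)_{k\in[L]}$ and $v_i=v(\sigma_i')-v(\sigma_i)$, and let $\bar v$ be the mean of the $v_i$. The Steinitz lemma (Grinberg and Sevast'yanov, 1980) states that vectors summing to zero in the unit ball of any norm on $\mathbb R^L$ can be ordered so that all partial sums have norm at most $L$. We may therefore assume $\|\sum_{i\le j}(v_i-\bar v)\|_\infty\le2L$ for all $j$.

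During $u\in[j-1,j]$, move $\sigma_j$ linearly to $\sigma_j'$. The discrepancy
$$e(u)=\sum_{i\le D}\{v(\sigma_i(u))-v(\sigma_i)\}-u\bar v$$
satisfies $\|e\|_\infty\le2L+2$, $\|\dot e\|_\infty\le L+1$ and $e(0)=e(D)=0$.

We cancel it with a bounded number of spare copies of $b$. The map $\Phi(\omega)=(\sum_{l\le L}\omega_l^k)_{k\in[L]}$ has a nonsingular Vandermonde Jacobian at $\omega^0=(2,3,\dots,L+1)$. For a large enough integer $Q=Q(L)$, its local inverse therefore defines
$$\omega(u)=\Phi^{-1}\{\Phi(\omega^0)-e(u)/Q\}\in[1,L+2]^L,\qquad\|\dot\omega\|\le C_L.$$
The full path has three stages.

1. For each $l\in[L]$, move $Q$ spare copies of $b$ linearly to $\Lambda\omega_l^0$.
2. Let these copies follow $\Lambda\omega_l(u)$ while $\sigma$ moves to $\sigma'$.
3. Return them linearly to $b$.

In the second stage each $P_k$, $k\le L$, is linear in $u$, so $\int|\dot P_k|=|\sum_i(\sigma_i^k-\sigma_i'^k)|$. In the other two, $\int|\dot P_k|\le C_L\Lambda^k$. Over the whole path, $\int\sum_i|\dot\sigma_i|\le C_LD\Lambda$. Substituting in (10) proves the lemma. $\square$

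*Proof of Theorem 2.* Suppose that the signatures differ. Theorem 1 estimates $k_0$ and $\phi(1),\dots,\phi(k_0)$ consistently. It also recovers the visible groups. For each strength $\alpha$ in $\mathcal C\cup\mathcal C'$, count the $j\le\hat q$ with $\log_d\hat\lambda_j$ in a small fixed interval around $\alpha$. With probability tending to one, the count is the size of the visible group of that strength, or zero if there is none. Comparing these estimates with the two signatures gives a consistent test.

Now suppose that the signatures agree, so that $\beta$ and $k_0$ are common.

*Step 1: matching moments.* Let $\mathcal H$ be the set of hidden groups of $\mathcal C$, including the noise. For $j\in[k_0]$, choose $(a_j,\varrho_j)\in\mathcal H$ with $\varrho_j+ja_j=\phi(j)$. Consider the measure
$$\mu=\sum_{j=1}^{k_0}w_j10^{-j^2}d^{\varrho_j}\,\delta_{10^{2j}d^{a_j}}+\frac1{|\mathcal H|}\sum_{(\alpha,\rho)\in\mathcal H}d^\rho\,\delta_{d^\alpha}.$$
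For $k\in[k_0]$,
$$\frac{\int x^kd\mu}{10^{k^2}d^{\phi(k)}}=\sum_j\Gamma_{kj}w_j+\gamma_k,\qquad\Gamma_{kj}=10^{-(k-j)^2}d^{\varrho_j+ka_j-\phi(k)},\qquad0\le\gamma_k\le\frac1{10}.$$
The matrix $\Gamma$ has unit diagonal, and its off-diagonal row sums are below $1/4$. The system $\Gamma w=\mathbf 1-\gamma$ therefore has a solution, with $\|w\|_\infty\le4/3$ and $\|w-\mathbf 1\|_\infty\le1/3+1/10$. With this $w$, all $w_j$ lie in $[1/2,3/2]$, and
$$\int x^kd\mu=10^{k^2}d^{\phi(k)},\qquad k\in[k_0].$$
The same construction for $\mathcal C'$ gives a measure $\mu'$ with the same first $k_0$ moments.

Multiply all locations and all masses of both measures by one small constant, and round the masses up to integers. We choose the constant so that the noise atoms lie below $\delta$, and each total mass is at most $d/4$ for large $d$. Give each visible group $\lceil d^{\rho_l}\rceil$ members, with total $q$. List the atoms of each measure with multiplicity, pad with zeros to length $D=\lfloor(d-q)/2\rfloor$, and add 1 to every entry. Call the resulting lists $\sigma$ and $\sigma'$.

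Their entries are at most $\Lambda=O(d^{\beta-\eta})$ for some $\eta>0$. Before 1 is added, the $k$-th power sums differ by $O(\Lambda^k)$ for $k\le k_0$, because of rounding. For fixed $k>k_0$, both power sums are $o(d^{k\beta})$ by (V4). The binomial theorem gives
$$\sum_i(\sigma_i^k-\sigma_i'^k)=o(d^{k\beta})\quad\text{for every fixed }k.\tag{12}$$

*Step 2: comparing Gram matrices.* The atom with $j=2$ supplies $\nu\asymp d^{\varrho_2}$ entries of $\sigma$ with a common value $b\asymp d^{a_2}$. By (3), $\vartheta=b\sqrt{\nu/T}\asymp d^\beta$. Choose $L$ so that $d\Lambda\sqrt T(\Lambda/\vartheta)^L\to0$.

Adding a common independent summand cannot increase total variation. Lemma 2, with $b^{(\nu)}$ taken from the first copy of $\sigma$, and (12) therefore give
$$d_{\rm TV}(\mathcal W(\sigma,\sigma),\mathcal W(\sigma,\sigma'))\to0.$$
Taking $b^{(\nu)}$ from $\sigma'$ instead gives $d_{\rm TV}(\mathcal W(\sigma,\sigma'),\mathcal W(\sigma',\sigma'))\to0$. Hence
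$$d_{\rm TV}(\mathcal W(\sigma,\sigma),\mathcal W(\sigma',\sigma'))\to0.\tag{13}$$

*Step 3: the models.* Let $\Sigma$ have the following eigenvalues: $1+d^{\alpha_l}$ for each visible factor, two copies of $\sigma$, and a further 1 if $d-q$ is odd. Let its eigenvectors be the columns of an orthogonal matrix $U$. Assign the eigenvalues of $\Sigma-I$ that come from noise atoms to $\Sigma_\epsilon-I$, and the others to $AA^\top$. With i.i.d. Gaussian $f_t$ and $e_t$, this model satisfies (V1)–(V3) with configuration $\mathcal C$, and $I\preceq\Sigma_\epsilon\preceq(1+\delta)I$. Define the model for $\mathcal C'$ from $\sigma'$ in the same way.

Draw $U$ from Haar measure. Under both mixtures the $d\times T$ data matrix is invariant under left rotations, so its conditional law given its $T\times T$ Gram matrix is the same. The Gram matrices have the laws in (13), convolved with a common law. The two mixtures are therefore at total variation distance $o(1)$.

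For any test, the two error probabilities averaged over $U$ sum to at least $1-o(1)$. The same then holds for some deterministic pair of orthogonal matrices. $\square$

*Proof of Theorem 3.* We first describe $[\mathcal C]$. A configuration belongs to it if and only if it consists of the visible groups of $\mathcal C$ and further groups, including the noise, that satisfy
$$\rho+k\alpha\le\bar\phi(k)\quad(k\in[k_0]),\qquad\rho+(k_0+1)\alpha<(k_0+1)\beta,\tag{14}$$
with equality attained by some group for each $k\in[k_0]$.

Necessity follows from Theorem 2. Conversely, (14) forces $\alpha<\beta$. By (3), the group attaining equality at $k=2$ has $\rho>\tau$, and (2) gives the same $\beta$. The configuration therefore satisfies (V4) and has the same signature.

The sequence $\bar\phi$ is convex, with $s_1\ge0$, $u_1=1$ and $s_{k_0+1}<\beta$. A group attaining equality at $k\in[k_0]$ satisfies the constraints at $k-1$ and $k+1$, where the constraint at 0 is $\rho\le1$. It therefore lies on the segment $I_k$ from $(s_k,u_k)$ to $(s_{k+1},u_{k+1})$.

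If $I_k$ is a single point, that point is a group of every member of $[\mathcal C]$. Otherwise each interior point of $I_k$ has $\alpha>0$ and $0<\rho<1$, and by convexity it satisfies the other constraints strictly. So we obtain a member of $[\mathcal C]$ by choosing the point of each degenerate segment and any interior point of each other segment, and adding the visible groups.

(i) By this construction, a hidden factor group belongs to every member of $[\mathcal C]$ exactly when it is a degenerate $I_k$. This means that $\rho+j\alpha=\bar\phi(j)$ for $j=k-1,k,k+1$. The strict inequality in (14) forces $k+1\le k_0$.

(ii) By (14), a hidden group with $\rho>u$ has $\alpha\le\bar a:=\min_k\{\bar\phi(k)-u\}/k$. For all small $\varepsilon>0$, adding the group $(\bar a-\varepsilon,u+\varepsilon/2)$ to $\mathcal C$ preserves (14). This gives the supremum.

If $u_{k+1}>u$, the group on $I_k$ has $\rho>u$ and $\alpha\ge s_k$, so $a(u)\ge s_k$. For such $k$, choose the point of $I_k$ arbitrarily near $(s_k,u_k)$. For the other $k$, choose it so near $(s_{k+1},u_{k+1})$ that $\rho<u$. This gives the infimum. $\square$

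*Proof of Corollary 1.* Since $\alpha+\rho\le1$, we have $\beta<1$, and the pervasive factors are visible. If $\tau>\tau_\infty$, then $\beta=(1-\tau)/2<\alpha$, which is (iv).

If $\tau<\tau_\infty$, then (2) gives $\beta=\alpha+(\tau_\infty-\tau)/2$, and $\phi(k)=\max\{1,\rho+k\alpha\}$. Thus $\phi(k)>1$ exactly when $k\ge\kappa$. For such $k$, we have $\phi(k)>k\beta$ exactly when $\tau>\tau_k$.

In case (i), $k_0<\kappa$. The noise attains every equality in (14), so the group can be deleted.

In case (ii), $k_0=\kappa$ and $\phi(\kappa)>1$, so deleting the group changes the signature. Replacing it by $(\alpha+\varepsilon,\rho-\kappa\varepsilon)$ preserves (14) and all the required equalities, for small $\varepsilon>0$.

In case (iii), $k_0\ge\kappa+1$. Hence $p_k\asymp d^{\rho+k\alpha}$ for $k=k_0-1$ and $k=k_0$. With a common eigenvalue $\lambda$, Weyl's inequality gives, for these $k$,
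$$p_k=r_1\lambda^k\{1+O(1/\lambda)\}+O(d)=r_1\lambda^k\{1+O(d^{-c})\}.$$
Both claims now follow from Theorem 1. $\square$
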